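# Smoothed analysis of linear-in-parameter bandits: near-optimal decisions in order 1/ε samples on every compact decision set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identifying $\varepsilon$-optimal decisions in a linear-in-parameter bandit takes order $1/\varepsilon^2$ samples in the worst case. We show that a Gaussian perturbation of the unknown parameter reduces the expected cost to order $1/\varepsilon$ on every compact decision set. Our algorithm samples a fixed basis of $m$ decisions in rounds and stops when the value of further information is small. Under $\sigma$-sub-Gaussian noise it is $(\varepsilon,\delta)$-PAC at every parameter, and it does not know the perturbation. Let $W$ be the Gaussian width of the features and $\alpha$ the size of the perturbation, both measured in the geometry of the basis. The expected sample complexity is $O(m+m\sigma^2W\ln(4/\delta)/(\alpha\varepsilon))$, with a universal constant, if the perturbation is centered at the origin or $\varepsilon\le\alpha W/f$, where $f$ is the feature dimension. Otherwise one logarithmic factor appears. For Gaussian noise, fixed $\delta\le1/4$ and $\varepsilon\le\alpha W/100$, we match the leading term by a lower bound for all stopping rules that use the same basis. For adaptive sampling, Gaussian noise and fixed $\delta\le1/10$, we determine the optimal average cost as $\varepsilon\to0$, up to factors independent of the decision set. The main tool is a dimension-free Li–Yau inequality for convex functions.

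## 1 INTRODUCTION

In pure exploration with fixed confidence, a learner experiments until she can name a good decision with a prescribed probability. When mean rewards are linear in known features, this is possible even with a continuum of decisions. The exact optimum is then usually out of reach, so the central question is how the cost grows as the tolerance $\varepsilon$ shrinks.

Bhat and Amballa [2022] studied this question for arbitrary compact decision sets. Their algorithm VSBAI samples a volumetric spanner [Hazan and Karnin, 2016] a predetermined number of times, of order $1/\varepsilon^2$. On the unit sphere, the lower bound of Jedra and Proutiere [2020] is only of order $1/\varepsilon$, and that order is attained as the error probability $\delta$ tends to zero. Bhat and Amballa left the gap at fixed $\delta$ open. Behind it lies a broader question: is the rate $1/\varepsilon$ a benefit of the sphere's curvature, or is it the normal cost of identification?

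Worst-case analysis cannot separate these possibilities. Maiti et al. [2026] showed that the minimax cost of fixed designs is governed by a squared Gaussian width divided by $\varepsilon^2$. Instance-dependent bounds for finitely many arms [Soare et al., 2014, Katz-Samuels et al., 2020] depend on reward gaps, and the exact characterizations for approximate answers let $\delta\to0$ [Jourdan and Degenne, 2022, Poiani et al., 2026]. The closest average-case results concern finitely many unstructured arms. Komiyama et al. [2021] proved that Bayesian simple regret decays as the inverse of the budget, with a constant set by the prior density of ties. Jang et al. [2024] showed that exact identification with a guarantee at every instance has infinite average cost, and then relaxed the guarantee to hold on average.

We keep the guarantee at every instance and average only the cost, as in the smoothed analysis of Spielman and Teng [2004]. We find that $1/\varepsilon$ is the normal cost on every decision set. Section 3 gives a non-asymptotic lower bound, and Section 4 gives a stopping rule that matches it for the sampling rule of VSBAI at fixed confidence. Neither result needs curvature, smoothness or a gap condition, and their constants do not depend on the dimension. Section 5 treats adaptive sampling as $\varepsilon\to0$. Section 6 returns to the sphere and to polynomial rewards.

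The average can be dominated by rare near-ties, so it cannot be read off from the behavior at typical instances. With finitely many arms, for example, the cost at almost every instance stays bounded as $\varepsilon\to0$, while the average diverges. A general decision set can have near-ties at all scales. We control them together by strengthening the inequality of Li and Yau [1986]. Convexity is known to underlie such inequalities [Helmensdorfer and Topping, 2013]. The estimate we deduce is a dimension-free, second-order relative of the level-set estimates of Cohen et al. [2003] and Brezis et al. [2021].

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. We write $Z$ for a standard Gaussian vector, $\gamma$ for its law, $\Phi$ for the normal distribution function, $\Delta$ for the Laplacian, and $\ln_+$ for $\max(\ln,0)$.

## 2 PROBLEM SETUP

Let $\mathcal D$ be a compact decision set and $\phi:\mathcal D\to\mathbb R^f$ a known continuous map. We assume that $\mathcal X=\phi(\mathcal D)$ spans $\mathbb R^f$ and has at least two points. Choosing $s_t\in\mathcal D$ at epoch $t$ yields
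$$y_t=\mu^{\mathrm T}\phi(s_t)+\eta_t,$$
where $\mu\in\mathbb R^f$ is unknown. The learner knows the constant $\sigma$ in the following assumptions.

**Assumption 1.** The $\eta_t$ are i.i.d. and $\mathbb Ee^{a\eta_t}\le e^{\sigma^2a^2/2}$ for all $a\in\mathbb R$.

**Assumption 2.** The $\eta_t$ are i.i.d. with law $\mathcal N(0,\sigma^2)$.

The optimal value and the suboptimality of a feature vector are
$$h(\theta)=\max_{x\in\mathcal X}\theta^{\mathrm T}x,\qquad \operatorname{gap}_\theta(x)=h(\theta)-\theta^{\mathrm T}x .$$
The function $h$ is convex, Lipschitz, positively homogeneous and not linear.

A *basis* is a list $p_1,\dots,p_m\in\mathcal D$, with repetitions allowed, for which $B=\sum_i\phi(p_i)\phi(p_i)^{\mathrm T}$ is invertible. A *round* samples each entry once. Put
$$L=\max_{x\in\mathcal X}\|B^{-1/2}x\|_2,\qquad W=\mathbb E\,h(B^{-1/2}Z).$$
The basis gives an $(L,m)$-volumetric spanner in the terminology of Bhat and Amballa, and $0<W\le L\sqrt f$.

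## 3 (ε, δ)-PAC ALGORITHMS AND THEIR SMOOTHED COMPLEXITY

An algorithm samples adaptively, possibly with randomization, stops at a time $\tau$, and returns a subset of $\mathcal D$. The output is *correct for* $\theta$ if it contains every maximizer of $\theta^{\mathrm T}\phi$ and each of its elements $s$ has $\operatorname{gap}_\theta(\phi(s))\le\varepsilon$. We assume that correctness is jointly measurable in $\theta$ and the history.

**Definition 3.1.** An algorithm is $(\varepsilon,\delta)$-PAC if, for every $\mu\in\mathbb R^f$, it stops almost surely and its output is correct for $\mu$ with probability at least $1-\delta$.

The *$\alpha$-perturbation* of $\mu_0$ is $\mu\sim\mathcal N(\mu_0,\alpha^2B^{-1})$. When $m=f$, it adds independent $\mathcal N(0,\alpha^2)$ variables to the mean rewards at the basis points. The *smoothed sample complexity* is $\sup_{\mu_0}\mathbb E\tau$, where the expectation includes the perturbation. We write $\mathbb E_\mu$ when $\mu$ is fixed.

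Our lower bound concerns the matrix $V_\tau=\sum_{t\le\tau}\phi(s_t)\phi(s_t)^{\mathrm T}$. It is proved in Appendix D.

**Theorem 3.2.** *Suppose Assumption 2 holds, $\delta\le1/4$ and $\varepsilon\le\alpha W/100$. If $\mu$ is the $\alpha$-perturbation of $0$, every $(\varepsilon,\delta)$-PAC algorithm satisfies*
$$\mathbb E\,\lambda_{\max}(B^{-1}V_\tau)\ge c\,\frac{\sigma^2W}{\alpha\varepsilon}.$$
*In particular, $\mathbb E\tau\ge c\,m\sigma^2W/(\alpha\varepsilon)$ if the algorithm samples the basis in complete rounds, and $\mathbb E\tau\ge c\,\sigma^2W/(L^2\alpha\varepsilon)$ for any sampling rule.*

Here $\alpha W=\mathbb Eh(\mu)$. The condition on $\varepsilon$ therefore asks only that the tolerance be a small fraction of the typical optimal reward.

## 4 A STOPPING RULE BASED ON THE VALUE OF INFORMATION

Replacing $\phi$ by $B^{-1/2}\phi$ and $\mu$ by $B^{1/2}\mu$ leaves all rewards unchanged. In this section and in Appendices A–D we therefore take $B=I$.

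### 4.1 THE VALUE OF INFORMATION

Define
$$\omega(\theta,r)=\mathbb E\,h(\theta+rZ)-h(\theta).$$
This is the value of perfect information [Howard, 1966] to a learner whose belief is $\mathcal N(\theta,r^2I)$. It is convex in $r$, zero at $r=0$, and positive for $r>0$. With the sublinearity of $h$, this gives
$$\omega(\theta,ar)\ge a\,\omega(\theta,r)\ \ (a\ge1),\qquad \omega(\theta,r)\le rW,\qquad \omega(a\theta,ar)=a\,\omega(\theta,r)\ \ (a>0).\tag{1}$$
For $y>0$, the *critical radius* $\rho_y(\theta)$ is the unique $r>0$ with $\omega(\theta,r)=y$. By (1), $\rho_y\ge y/W$.

Although $\omega$ is a Bayesian quantity, it controls errors at a fixed parameter and is stable under estimation. Call a random vector $\zeta$ *sub-Gaussian* if $\mathbb Ee^{v^{\mathrm T}\zeta}\le e^{\|v\|_2^2/2}$ for all $v$. The next lemma is proved in Appendix A.

**Lemma 4.1.** *There is a universal $\kappa\ge1$ with the following property. Let $\theta'=\theta+\xi$, where $\theta$ is fixed and $\kappa\xi/r$ is sub-Gaussian. Let $\lambda\ge1$ and $w=\omega(\theta,14\lambda r)$. With probability at least $1-e^{-\lambda^2/2}$, all of the following hold.*

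*(a) $\frac12\operatorname{gap}_\theta(x)-\frac w2\le\operatorname{gap}_{\theta'}(x)\le\frac32\operatorname{gap}_\theta(x)+w$ for all $x\in\mathcal X$.*

*(b) $\omega(\theta',28\lambda r)\ge w$.*

*(c) $\omega(\theta',R)\le\frac12\omega(\theta,2R)+\frac w2$ for all $R>0$.*

### 4.2 A LI–YAU INEQUALITY FOR CONVEX FUNCTIONS

Reaching accuracy $r$ takes about $\sigma^2/r^2$ rounds, so we need the average of $\rho_y^{-2}$. Applying Markov's inequality separately at each scale would lose a factor $\ln(1/y)$. We instead follow the heat flow across scales. Let
$$G(\theta,r)=\mathbb Eh(\theta+rZ),\qquad u(\theta,t)=\Delta_\theta G(\theta,\sqrt t),\qquad q=tu .$$
The function $u(\cdot,t)$ is the nonzero positive measure $\Delta h$ convolved with $\mathcal N(0,tI)$. Hence $u>0$, $\partial_tu=\frac12\Delta u$, and $\partial_rG(\theta,r)=r\,u(\theta,r^2)$. Since $G$ is convex and nondecreasing in $r$, with slope at most $W$,
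$$\omega(\theta,r)\le q(\theta,r^2)\le\min\{\omega(\theta,2r),\,rW\}.\tag{2}$$
Also $u(0,t)=W/\sqrt t$.

The Li–Yau inequality states that positive solutions of this heat equation satisfy $\Delta\ln u\ge-f/t$. For our $u$, the dimension disappears.

**Lemma 4.2.** *For all $\theta$ and $t>0$, we have $\Delta\ln u\ge-1/t$.*

*Proof.* The function $G$ is jointly convex in $(\theta,r)$, so $(\partial_i\partial_rG)^2\le\partial_i^2G\cdot\partial_r^2G$ for each coordinate $i$. With $t=r^2$, we have $\nabla\partial_rG=r\nabla u$ and $\partial_r^2G=u+t\Delta u$. Summing over $i$ gives $t\|\nabla u\|_2^2\le u(u+t\Delta u)$. Divide by $tu^2$. □

Appendix B deduces the following estimate. That argument needs a constant smaller than $2$ in Lemma 4.2, so the classical inequality would give nothing for $f\ge2$.

**Proposition 4.3.** *Let $\mu\sim\mathcal N(\mu_0,\alpha^2I)$ and $y>0$. Then*
$$\mathbb E\,\rho_y(\mu)^{-2}\le\frac{W}{\alpha y}\Big(5+\ln_+\frac{fy}{\alpha W}\Big),\tag{3}$$
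*and the logarithm can be omitted if $\mu_0=0$. Moreover,*
$$\limsup_{y\to0}\ y\,\mathbb E\,\rho_y(\mu)^{-2}\le2u(\mu_0,\alpha^2).\tag{4}$$

### 4.3 THE ALGORITHM: DESCRIPTION AND ANALYSIS

For integers $j,k\ge0$, set
$$r_j=\kappa\sigma2^{-j},\qquad \varepsilon_k=2^k\varepsilon/3,\qquad \lambda_k=\sqrt{2\ln(2^{k+2}/\delta)}.$$
Note that $1\le\lambda_k^2\le(1+k/2)\lambda_0^2$.

**Algorithm 1**

1. **Input:** $\varepsilon>0$, $\delta\in(0,1)$, $\sigma$, and a basis.
2. **For** $j=0,1,2,\dots$:
   - Continue sampling until $4^j$ rounds are complete.
   - Compute the least-squares estimate $\hat\mu_j$.
   - **Stop** if $\omega(\hat\mu_j,28\lambda_kr_j)\le\varepsilon_k$ for every $k\ge0$.
3. **Output:** $\{s\in\mathcal D:\operatorname{gap}_{\hat\mu_j}(\phi(s))\le\varepsilon_0\}$.

By (1), only finitely many tests need checking at each stage. Test $k$ guards against stopping about $k$ stages too early. The thresholds therefore need not grow with $j$, which avoids the usual iterated logarithm. Appendix C proves the following.

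**Proposition 4.4.** *Under Assumption 1, Algorithm 1 is $(\varepsilon,\delta)$-PAC, and for every $\mu$,*
$$\mathbb E_\mu\tau\le3m+Cm\sigma^2\ln(4/\delta)\sum_{k\ge0}(k+2)\,\rho_{\varepsilon_k}(\mu)^{-2}.\tag{5}$$

We can now state the main result.

**Theorem 4.5.** *Suppose Assumption 1 holds. For every $\mu_0$ and $\alpha>0$, under the $\alpha$-perturbation of $\mu_0$, Algorithm 1 satisfies*
$$\mathbb E\tau\le3m+C\,\frac{m\sigma^2W\ln(4/\delta)}{\alpha\varepsilon}\Big(1+\ln_+\frac{f\varepsilon}{\alpha W}\Big).$$
*The last factor can be omitted if $\mu_0=0$.*

*Proof.* Average (5) using (3). We have $\ln_+(f\varepsilon_k/\alpha W)\le k+\ln_+(f\varepsilon/\alpha W)$, and $\sum_k(k+2)(k+5)2^{-k}$ is finite. □

Suppose that the noise is Gaussian, $\delta\le1/4$ is fixed and $\varepsilon\le\alpha W/(100f)$. By Theorems 3.2 and 4.5, the best smoothed complexity attainable by sampling a basis in rounds is then of order
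$$\frac{m\sigma^2W}{\alpha\varepsilon}=\frac{m\sigma^2W^2}{\varepsilon\cdot\alpha W},$$
up to an additive $3m$. Relative to the worst-case width term $m\sigma^2W^2/\varepsilon^2$, one factor of $\varepsilon$ is replaced by the size $\alpha W$ of the reward perturbation. The upper bound also covers every Gaussian perturbation with covariance at least $\alpha^2B^{-1}$, since such a law is a mixture over $\mu_0$.

## 5 ADAPTIVE SAMPLING

An adaptive learner can choose the basis after locating $\mu$ roughly. We show that, at fixed confidence and as $\varepsilon\to0$, this one choice captures the whole benefit of adaptivity up to a constant factor.

The distributional Hessian $\nu$ of $h$ is a measure with positive semidefinite values. Write $\nu=M|\nu|$, where $|\nu|=\operatorname{tr}\nu$. Let $\mathcal M$ be the set of invertible matrices in the convex hull of $\{xx^{\mathrm T}:x\in\mathcal X\}$. Define
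$$\mathcal T(H)=\inf_{A\in\mathcal M}\operatorname{tr}(A^{-1}H),\qquad J(\pi)=\int\mathcal T(M)\,\pi\,\mathrm d|\nu| .$$
Call a nonnegative function *regular* if it is continuous and bounded by a multiple of a Gaussian density. For a regular density $\pi$, the number $J(\pi)$ is finite, and it is positive if $\pi>0$ everywhere. Let $N(\varepsilon,\delta,\pi)$ be the infimum of $\int\mathbb E_\mu\tau\,\pi(\mu)\,\mathrm d\mu$ over all $(\varepsilon,\delta)$-PAC algorithms.

**Theorem 5.1.** *Suppose Assumption 2 holds, $\delta\le1/10$, and $\pi$ is a regular density. Then*
$$\frac{\sigma^2J(\pi)}{66}\le\liminf_{\varepsilon\to0}\varepsilon N(\varepsilon,\delta,\pi)\le\limsup_{\varepsilon\to0}\varepsilon N(\varepsilon,\delta,\pi)\le C\sigma^2\ln(4/\delta)\,J(\pi).$$

The proof is in Appendix E.

## 6 EXAMPLES

### 6.1 LINEAR BANDIT ON THE UNIT SPHERE

Let $\mathcal X$ be the unit sphere, with $f\ge2$ and an orthonormal basis. Jensen's inequality gives $\omega(\mu,r)\le(\|\mu\|_2^2+fr^2)^{1/2}-\|\mu\|_2$, so $\rho_y^2\ge y(2\|\mu\|_2+y)/f$. Thus (5) yields, for all $\mu$, $\varepsilon$ and $\delta$,
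$$\mathbb E_\mu\tau\le3f+C\frac{\sigma^2f^2\ln(4/\delta)}{\varepsilon(\|\mu\|_2+\varepsilon)}.$$

Here $\nu$ has density $P_\mu/\|\mu\|_2$, where $P_\mu$ projects onto $\mu^\perp$. Every $A\in\mathcal M$ has trace one, so Cauchy–Schwarz gives $\operatorname{tr}(A^{-1}P_\mu)\ge(f-1)^2$. Matrices approaching $P_\mu/(f-1)$ show that this is sharp. Hence $J(\pi)=(f-1)^2\int\|\mu\|_2^{-1}\pi(\mu)\,\mathrm d\mu$.

Bhat and Amballa asked whether VSBAI is suboptimal at fixed $\delta$, or whether the lower bound of order $\sigma^2f/(\varepsilon\|\mu\|_2)$ is conservative. Both are true. VSBAI loses a power of $\varepsilon$ at every $\mu\ne0$. On average over any regular prior, the lower bound is too small by a factor of order $f$ as $\varepsilon\to0$, for fixed $\delta\le1/10$.

### 6.2 POLYNOMIAL REWARDS

For polynomials of degree $f-1\ge1$ on an interval, Proposition 5.1 of Bhat and Amballa gives a basis with $m=f$ and $L=1$. In this case $W$ is of order $\sqrt{\ln f}$. For the lower bound, the polynomial with coefficients $B^{-1/2}Z$ takes independent standard Gaussian values at the $f$ nodes. For the upper bound, all its values have variance at most one, and Markov's polynomial inequality supplies a grid of $O(f^2)$ points that captures half its supremum norm.

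The leading term in Theorems 3.2 and 4.5 is therefore $\sigma^2f\sqrt{\ln f}/(\alpha\varepsilon)$. The unperturbed polynomial may have flat or multiple maxima.

### 6.3 MULTI-ARM SETTING

Let $\mathcal X=\{e_1,\dots,e_f\}$ and $\pi=\mathcal N(0,\alpha^2I)$. Where arms $i$ and $j$ tie for the maximum, $M=\frac12(e_i-e_j)(e_i-e_j)^{\mathrm T}$ and $\mathcal T(M)=2$. Hence $J(\pi)=2W/\alpha$. Adaptive sampling saves a factor of order $f$ here, and asymptotically attains the last bound of Theorem 3.2 at fixed confidence.

## 7 CONCLUSION

After a Gaussian perturbation, identification costs order $1/\varepsilon$ on every compact decision set, with no weakening of the guarantee at individual instances. The sampling rule of VSBAI already achieves this rate once its stopping rule is replaced.

Our upper and lower bounds differ by a factor $\ln(4/\delta)$, and the adaptive characterization is asymptotic. We do not know whether the logarithm in (3) is needed when $\mu_0\neq0$. We have not optimized constants or studied the cost of computing $\omega$.

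## A PROOF OF LEMMA 4.1

We use two standard facts about a closed convex set $K$.

First, suppose $\gamma(K)\ge\Phi(a)$ with $a\ge0$. By separation, $K$ contains the centered ball of radius $a$. Thus $2K=K+K$ contains the $a$-neighborhood of $K$, and Gaussian isoperimetry [Borell, 1975] gives $\gamma(2K)\ge\Phi(2a)$. Since $1-\Phi$ is log-concave,
$$\gamma(K^c)\le\beta\le\tfrac12\quad\Longrightarrow\quad\gamma((2K)^c)\le2\beta^2.\tag{6}$$

Second, there is a universal $\kappa\ge1$ such that, for sub-Gaussian $\zeta$ and $\lambda\ge1$,
$$\gamma(K)\ge\tfrac67\quad\Longrightarrow\quad\mathbb P(\zeta\in\kappa\lambda K\text{ and }-\zeta\in\kappa\lambda K)\ge1-e^{-\lambda^2/2}.\tag{7}$$
Indeed, $K$ contains the unit ball because $6/7>\Phi(1)$. The gauge of $K\cap(-K)$ is therefore $\|z\|_K=\sup_{v\in T}v^{\mathrm T}z$ for a symmetric subset $T$ of the unit ball. The variable $\|Z\|_K$ has median and variance at most $1$, so its mean is at most $2$. Talagrand's comparison theorem [Vershynin, 2018, Theorems 8.5.5 and 8.6.1] states that, for such $T$, we have $\|\zeta\|_K\le C(\mathbb E\|Z\|_K+\lambda)$ with probability at least $1-e^{-\lambda^2/2}$. This gives (7).

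*Proof of Lemma 4.1.* Let $x^*$ be optimal for $\theta$, and put
$$\ell(z)=h(\theta+z)-h(\theta)-z^{\mathrm T}x^*=\max_{x\in\mathcal X}\big[z^{\mathrm T}(x-x^*)-\operatorname{gap}_\theta(x)\big].$$
This function is convex and nonnegative, with $\ell(0)=0$ and $\mathbb E\ell(RZ)=\omega(\theta,R)$. By Markov's inequality, $K=\{z:\ell(14\lambda rz)\le7w\}$ has measure at least $6/7$. Applying (7) to $\kappa\xi/r$ shows that $\ell(\pm14\xi)\le7w$ with the required probability. On this event, convexity gives $\ell(\pm2\xi)\le w$ and $\ell(\pm\xi)\le w/2$.

The first of these bounds implies $|\xi^{\mathrm T}(x-x^*)|\le(\operatorname{gap}_\theta(x)+w)/2$. Part (a) follows from
$$\operatorname{gap}_{\theta'}(x)=\ell(\xi)+\operatorname{gap}_\theta(x)-\xi^{\mathrm T}(x-x^*).$$
Next, $\omega(\theta',R)=\mathbb E\ell(\xi+RZ)-\ell(\xi)$. Part (b) follows by taking expectations in
$$\ell(\xi+28\lambda rZ)\ge2\ell(14\lambda rZ)-\ell(-\xi).$$
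Part (c) follows in the same way from $\ell(\xi+RZ)\le\frac12\ell(2\xi)+\frac12\ell(2RZ)$. □

## B PROOF OF PROPOSITION 4.3

Let $\pi$ be the density of $\mu$, and abbreviate $q=q(\mu,t)$. By (2),
$$\mathbb E\rho_y^{-2}=\int_0^\infty\mathbb P\big(\omega(\mu,\sqrt t)>y\big)\frac{\mathrm dt}{t^2}\le\int_0^\infty\mathbb P(q>y)\frac{\mathrm dt}{t^2}.\tag{8}$$

**A differential inequality.** Fix $0<y'<y$ and a smooth probability density $\psi$ supported in $(y',y)$. For $x>0$, define
$$F(x)=\int(x-z)_+\psi(z)\,\mathrm dz,\qquad\chi(x)=xF'(x)-F(x),\qquad\Xi(x)=\int_0^x\frac{F(z)}z\,\mathrm dz.$$
Then $\chi(x)=\int_0^xz\psi(z)\,\mathrm dz\ge y'\mathbf 1\{x>y\}$ and $0\le\Xi(x)\le F(x)\le x$. Also $\Xi'=F/x$ and $\Xi''=\chi/x^2$. Using $q=tu$ and the heat equation, we compute
$$\partial_t\frac{F(q)}t=\frac{\chi(q)}{t^2}+\frac12F'(q)\Delta u,\qquad \frac{\Delta[\Xi(q)]}t=\frac{F(q)}q\Delta u+\frac{\chi(q)}t\frac{\|\nabla u\|_2^2}{u^2}.$$
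Since $F'(q)=(F(q)+\chi(q))/q$, the second identity gives
$$F'(q)\Delta u=\frac{\Delta[\Xi(q)]}{t}+\frac{\chi(q)}t\Delta\ln u .$$
Lemma 4.2 therefore implies
$$\partial_t\frac{F(q)}t\ge\frac{\chi(q)}{2t^2}+\frac{\Delta[\Xi(q)]}{2t}.$$

Since $h$ is Lipschitz, $u$ and its derivatives are bounded in $\theta$, locally uniformly in $t>0$. We may thus integrate against $\pi$ and integrate by parts. With $S(t)=t^{-1}\mathbb EF(q)$, we obtain
$$S'(t)\ge\frac{y'\,\mathbb P(q>y)}{2t^2}+\frac1{2t}\int\Xi(q)\,\Delta\pi,\tag{9}$$
where
$$0\le S(t)\le\mathbb Eu(\mu,t)=u(\mu_0,\alpha^2+t)\le\frac W{\sqrt{\alpha^2+t}}.\tag{10}$$

**General center.** We have $\Delta\pi\ge-(f/\alpha^2)\pi$, so the last term of (9) is at least $-fS/(2\alpha^2)$. Multiply by $e^{ft/(2\alpha^2)}$, integrate, and let $y'\uparrow y$. For every $t_0>0$, this gives
$$y\int_0^{t_0}\mathbb P(q>y)\frac{\mathrm dt}{t^2}\le2e^{ft_0/(2\alpha^2)}\,u(\mu_0,\alpha^2+t_0).\tag{11}$$
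The rest of the integral in (8) is at most $1/t_0$. Letting $y\to0$ and then $t_0\to0$ proves (4).

For (3), take $t_0=\alpha^2/f$. The right side of (11) is at most $2\sqrt e\,W/\alpha\le4W/\alpha$. By (10) and Markov's inequality, the rest of the integral is at most
$$\int_{t_0}^\infty\min\Big\{1,\frac{tW}{\alpha y}\Big\}\frac{\mathrm dt}{t^2}\le\frac W{\alpha y}\Big(1+\ln_+\frac{fy}{\alpha W}\Big).$$

**Center zero.** Homogeneity gives $q(a\theta,a^2t)=a\,q(\theta,t)$, so $\theta^{\mathrm T}\nabla q=q-2t\,\partial_tq$. Since $\nabla\pi=-\theta\pi/\alpha^2$ and $\Xi'\ge0$,
$$\int\Xi(q)\Delta\pi=\alpha^{-2}\,\mathbb E\big[\Xi'(q)(q-2t\partial_tq)\big]\ge-\frac{2t}{\alpha^2}\frac{\mathrm d}{\mathrm dt}\mathbb E\,\Xi(q).$$
By (9), the nonnegative function $S+\alpha^{-2}\mathbb E\Xi(q)$ has derivative at least $y'\mathbb P(q>y)/(2t^2)$. At $t=\alpha^2$, its value is at most $2S(\alpha^2)\le\sqrt2\,W/\alpha$. The range $t\le\alpha^2$ therefore contributes at most $2\sqrt2\,W/(\alpha y)$ to (8).

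For $t>\alpha^2$, (2) gives $\mathbb P(q>y)\le\sqrt t\,W/y$, which contributes at most $2W/(\alpha y)$. Finally, $2\sqrt2+2<5$. □

## C PROOF OF PROPOSITION 4.4

Define $\hat\mu_j$ for all $j$ by letting sampling continue forever. The vector $2^j(\hat\mu_j-\mu)/\sigma$ is sub-Gaussian, so Lemma 4.1 applies with $\theta=\mu$, $\theta'=\hat\mu_j$ and $r=r_j$. Since $\lambda_k\le2^k\lambda_0$, all tests pass once $28\lambda_0r_jW\le\varepsilon_0$. The algorithm therefore terminates.

**Correctness.** Put $a_j=\rho_{\varepsilon_0}(\mu)/(14r_j)$, which doubles at each stage. Call stage $j$ *late* if $a_j\ge\lambda_0$, and *early* otherwise.

At a late stage, apply Lemma 4.1 with $\lambda=a_j$, so that $w=\varepsilon_0$. By (a), every maximizer has estimated gap at most $\varepsilon_0$. Every decision with estimated gap at most $\varepsilon_0$ has true gap at most $3\varepsilon_0=\varepsilon$. An output at this stage is thus correct. The exceptional probabilities over all late stages sum to at most $\sum_{i\ge0}(\delta/4)^{4^i}\le\delta/2$.

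Number the early stages backwards by $k=0,1,\dots$. The stage numbered $k$ has $a_j<2^{-k}\lambda_0$. Apply the lemma there with $\lambda=\lambda_k$. By (1), $w\ge(\lambda_k/a_j)\varepsilon_0>\varepsilon_k$. By (b), test $k$ fails and the algorithm continues. These exceptional probabilities sum to at most $\sum_k\delta2^{-k-2}=\delta/2$.

**Cost.** Let $r_*=\inf_k\rho_{\varepsilon_k}(\mu)/(56\lambda_k)$, which is positive because $\rho_y\ge y/W$. Let $j_*$ be the first stage with $r_j\le r_*$. At stage $j_*+i$, apply the lemma with $\lambda=2^i\lambda_0$. Then $w\le\varepsilon_0$, and (c) shows that every test passes.

The probability of continuing beyond that stage is therefore at most $4^{-4^i}$. Hence
$$\mathbb E_\mu\tau\le m4^{j_*}\Big(1+\sum_{i\ge0}4^{i+1-4^i}\Big)\le3m\,4^{j_*}\le3m\max\{1,4\kappa^2\sigma^2r_*^{-2}\}.$$
Since $\lambda_k^2\le(k+2)\ln(4/\delta)$, this implies (5). □

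## D PROOF OF THEOREM 3.2

A large value of information could come from a very unlikely event. The next lemma excludes this when the value grows moderately with the radius.

**Lemma D.1.** *If $\omega(\theta,r)>3\varepsilon$ and $\omega(\theta,2r)\le b\varepsilon$, then every $x\in\mathcal X$ satisfies*
$$\mathbb P\big(\operatorname{gap}_{\theta+rZ}(x)>\varepsilon\big)\ge c_b:=\frac1{2(1+b)^2}.$$

*Proof.* The function $\ell(z)=\operatorname{gap}_{\theta+rz}(x)$ is convex and nonnegative, and $\mathbb E\ell(aZ)=\ell(0)+\omega(\theta,ar)$. If $\ell(0)>\varepsilon$, the convex set $\{\ell\le\varepsilon\}$ misses the origin and has measure at most $1/2$.

Otherwise $\mathbb E\ell(2Z)\le R:=(1+b)\varepsilon$. Markov's inequality and (6) give $\mathbb P(\ell(Z)>v)\le2(R/v)^2$ for $v\ge2R$. For such $v$,
$$3\varepsilon<\mathbb E\ell(Z)\le\varepsilon+v\,\mathbb P(\ell(Z)>\varepsilon)+2R^2/v .$$
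Take $v=2R^2/\varepsilon$. □

*Proof of Theorem 3.2.* We may assume that $\delta$ is smaller than any chosen universal constant. To see this, run a fixed number of independent copies and return the decisions that appear in more than half of the outputs. The result is correct whenever more than half of the copies are, and $\lambda_{\max}$ is subadditive.

In this proof, let $r_j=\alpha2^{-j-1}$, $t_j=r_j^2$ and $Y_j\sim\mathcal N(0,(\alpha^2-t_j)I)$ for $j\ge0$. Put $\Gamma=W/(\alpha\varepsilon)$. Summing a geometric series and using Proposition 4.3 gives, for $a,y>0$,
$$\sum_jt_j^{-1}\,\mathbb P\big(\omega(\mu,ar_j)>y\big)\le\tfrac43a^2\,\mathbb E\rho_y^{-2}\le\frac{7a^2W}{\alpha y}.\tag{12}$$
From (1) we also have
$$\omega(\theta,r)\le\omega(a\theta,r)\le\omega(\theta,r/a)\qquad(0<a\le1).\tag{13}$$

**Step 1: the value of information is often large.** Couple the $Y_j$ to have independent Gaussian increments. Then $U_j=u(Y_j,t_j)$ is a martingale with mean $u(0,\alpha^2)=W/\alpha$. Put $y=3\varepsilon$ and $D_j=\mathbb E\min\{U_j,y/t_j\}$. Jensen's inequality gives
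$$D_{j+1}\le\mathbb E\min\{U_j,4y/t_j\}\le D_j+\frac{3y}{t_j}\,\mathbb P\big(q(Y_j,t_j)>y\big).$$
For $j\ge1$, (2) and (13) bound the last probability by $\mathbb P(\omega(Y_{j-1},r_{j-1})>y)$. Moreover $D_1\le16y/\alpha^2$, while $D_j=W/\alpha$ for large $j$ by (2). Summing over $j\geq1$ and using $\varepsilon\le\alpha W/100$ yields
$$\sum_{j\ge0}t_j^{-1}\,\mathbb P\big(\omega(Y_j,r_j)>3\varepsilon\big)\ge\frac\Gamma{36}-\frac4{3\alpha^2}\ge\frac\Gamma{70}.$$

Set $b=16000$ and
$$H_j=\{\theta:\ \omega(\theta,r_j)>3\varepsilon,\ \ \omega(\theta,2r_j)\le b\varepsilon\}.$$
By (13), $\omega(Y_j,2r_j)$ is stochastically at most $\omega(\mu,4r_j)$. Applying (12) gives
$$\sum_jt_j^{-1}\,\mathbb P(Y_j\in H_j)\ge\frac\Gamma{70}-\frac{112\,\Gamma}b\ge\frac\Gamma{140}.\tag{14}$$

**Step 2: making the posterior isotropic.** Let $\Lambda=\lambda_{\max}(V_\tau)$ and $n_j=\sigma^2(t_j^{-1}-\alpha^{-2})$. Note that $n_j\ge3\sigma^2/(4t_j)$. Fix $j$. Observe the algorithm until it stops, or until its next sample would raise the largest eigenvalue of its Gram matrix $V$ above $n_j$. Then reveal $(n_jI-V)^{1/2}\mu+\sigma Z'$, where $Z'$ is an independent standard Gaussian vector.

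Up to a factor free of $\mu$, the likelihood of these data is the product of their Gaussian densities. The posterior of $\mu$ is therefore Gaussian with covariance exactly $t_jI$. Its mean is independent of the residual, so it has the law of $Y_j$, and we denote it by $Y_j$. The data determine whether $\Lambda\le n_j$, and in that case they determine the output.

**Step 3: the algorithm must continue.** Choose $\lambda$ with $e^{-\lambda^2/2}=c_b/2$, and let
$$\Theta_j=\{\theta:\omega(\theta,28\kappa\lambda r_j)>3\varepsilon\}.$$
Condition on data for which $Y_j\in H_j$ and $\Lambda\le n_j$. An empty output is always incorrect. For a nonempty output, Lemma D.1 applied to any one element shows that it is incorrect with posterior probability at least $c_b$. Lemma 4.1(b), with $\theta=Y_j$ and $r=\kappa r_j$, shows that $\mu\in\Theta_j$ with posterior probability at least $1-c_b/2$.

Since the algorithm is PAC at every parameter in $\Theta_j$,
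$$\frac{c_b}2\,\mathbb P(Y_j\in H_j,\ \Lambda\le n_j)\le\mathbb P(\mu\in\Theta_j,\text{ output incorrect})\le\delta\,\mathbb P(\mu\in\Theta_j).$$
Combining this with (12) and (14), for small enough $\delta$ we get
$$\sum_jt_j^{-1}\,\mathbb P(\Lambda>n_j)\ge\frac\Gamma{140}-C\delta\,\Gamma\ge\frac\Gamma{280}.$$
By a geometric sum, the left side is at most $2\,\mathbb E\Lambda/\sigma^2$. This proves the first assertion. The others follow because $\Lambda=\tau/m$ for complete rounds and $\Lambda\le L^2\tau$ always. □

## E PROOF OF THEOREM 5.1

### E.1 UPPER BOUND

Fix a basis and put $A=B/m$. We claim that, for every regular $w$, Algorithm 1 satisfies
$$\limsup_{\varepsilon\to0}\varepsilon\int\mathbb E_\mu\tau\;w(\mu)\,\mathrm d\mu\le C\sigma^2\ln(4/\delta)\int w\operatorname{tr}(A^{-1}\mathrm d\nu).\tag{15}$$
Both sides transform in the same way under a linear change of coordinates, so take $B=I$. Then $\operatorname{tr}(A^{-1}\nu)=m\Delta h$.

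Suppose first that $w$ is a finite measure convolved with $\mathcal N(0,\alpha^2I)$. Then (15) follows from (4), (5) and the reverse Fatou lemma over $k$ and $\mu_0$. For $\varepsilon\le1$, (3) supplies the required domination.

For general $w$, choose a centered isotropic Gaussian density $\pi_0$ with $w/\pi_0\to0$ at infinity. Given $\beta>0$, there is a continuous, compactly supported $0\le w_0\le w$ with $w\le w_0+\beta\pi_0$. For small $\alpha$ we then have $w\le w_0*\mathcal N(0,\alpha^2I)+2\beta\pi_0$. Apply the first case to both terms, and let $\alpha\to0$ and then $\beta\to0$. This proves (15).

The matrices $B/m$ are dense in $\mathcal M$, and $\pi|\nu|$ is a finite measure. Given $\beta>0$, dominated convergence yields finitely many bases, with normalized matrices $A_i$, such that
$$\int\min_i\operatorname{tr}(A_i^{-1}M)\,\pi\,\mathrm d|\nu|<J(\pi)+\beta.$$
Approximate the indicators of the minimizing index in $L^1(\pi|\nu|)$ by a continuous partition of unity $(\chi_i)$, so that
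$$\sum_i\int\chi_i\pi\operatorname{tr}(A_i^{-1}\mathrm d\nu)<J(\pi)+\beta.\tag{16}$$

Now sample $n$ pilot rounds of any basis, obtaining a least-squares estimate $\hat\mu$. Select $i$ with probability $\chi_i(\hat\mu)$, and run Algorithm 1 afresh with basis $i$. This procedure is $(\varepsilon,\delta)$-PAC. The selection probabilities $\bar\chi_i(\mu)=\mathbb E_\mu\chi_i(\hat\mu)$ are continuous and tend pointwise to $\chi_i$ as $n\to\infty$. Fix $n$, independently of $\varepsilon$, so that (16) holds with $\bar\chi_i$. Applying (15) to each $\bar\chi_i\pi$ and letting $\beta\to0$ proves the upper bound.

### E.2 LOWER BOUND

Write $\nu=H(\mu)\,\mathrm d\mu+\nu_s$ with $\nu_s$ singular, and split $J(\pi)=J_a+J_s$ accordingly. Take any family of $(\varepsilon,\delta)$-PAC algorithms, and put
$$\underline N=\liminf_{\varepsilon\to0}\varepsilon\int\mathbb E_\mu\tau\,\pi(\mu)\,\mathrm d\mu.$$
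We prove $\underline N\ge\sigma^2J_a/46$ and $\underline N\ge\sigma^2J_s/20$. Together they give $66\,\underline N\ge\sigma^2J(\pi)$.

**The absolutely continuous part.** By Alexandrov's theorem [Evans and Gariepy, 1992, Section 6.4], $h$ has a second-order Taylor expansion with Hessian $H=H(\mu_0)$ at almost every $\mu_0$. Fix such a point and $a>0$. Let $\mu=\mu_0+\sqrt\varepsilon\,\zeta$ with $\zeta\sim\mathcal N(0,aI)$, and choose $R$ with $\mathbb P(\|\zeta\|_2>R)\le0.01$. At time $\tau$, the posterior of $\zeta$ is Gaussian with precision $P=a^{-1}I+\varepsilon\sigma^{-2}V_\tau$.

If one decision is $\varepsilon$-optimal for both $\theta$ and $\theta'$, then
$$h(\theta)+h(\theta')-2h\big(\tfrac{\theta+\theta'}2\big)\le2\varepsilon.\tag{17}$$
Let $S$ be the closure of the set of $z$ with $\|z\|_2\le R$ for which the output is correct for $\mu_0+\sqrt\varepsilon z$. For small $\varepsilon$, the Taylor expansion and (17) give $(z-z')^{\mathrm T}H(z-z')\le9$ for all $z,z'\in S$.

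By symmetry and log-concavity, the posterior mass of $S$ is at most the $\mathcal N(0,P^{-1})$ mass of $\frac12(S-S)$. This is at most $\mathbb P(Q\le9/4)$, where $Q=Z^{\mathrm T}P^{-1/2}HP^{-1/2}Z$. Since $\mathbb EQ^2\le3(\mathbb EQ)^2$, the Paley–Zygmund inequality gives $\mathbb P(Q>\mathbb EQ/10)\ge0.27$ when $\mathbb EQ>0$. So whenever $\operatorname{tr}(P^{-1}H)\ge23$, the posterior probability of an incorrect output or of $\|\zeta\|_2>R$ is at least $0.27$. That event has total probability at most $0.11$. Hence $\operatorname{tr}(P^{-1}H)<23$ with probability at least $1/2$.

Fix $A_0\in\mathcal M$ and $d>0$ with $\sigma^2I\preceq dA_0$. Then $P\preceq\sigma^{-2}(\varepsilon\tau+d/a)A$ for some $A\in\mathcal M$. Thus, with probability at least $1/2$,
$$\varepsilon\tau\ge\sigma^2\mathcal T(H)/23-d/a.$$
For $K>0$, let $\psi_\varepsilon(\mu)=\mathbb E_\mu\min\{\varepsilon\tau,K\}$. We have shown that, for almost every $\mu_0$,
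$$\liminf_{\varepsilon\to0}\big(\psi_\varepsilon*\mathcal N(0,a\varepsilon I)\big)(\mu_0)\ge\tfrac12\min\big\{K,\ \sigma^2\mathcal T(H(\mu_0))/23-d/a\big\}.$$
Integrate against $\pi$ using Fatou's lemma. Removing the convolution changes the integral by at most $K\|\pi-\pi*\mathcal N(0,a\varepsilon I)\|_{L^1}$, which tends to zero. Letting $a,K\to\infty$ gives $\underline N\ge\sigma^2J_a/46$.

**The singular part.** Let $\mathcal E=\{v:|v^{\mathrm T}x|\le1\text{ for all }x\in\mathcal X\}$. Fix a nonzero $v\in\mathcal E$ and $\bar r>0$. On a line $\theta_t=\theta_0+tv$, let $\nu_1$ be the second-derivative measure of $t\mapsto h(\theta_t)$. For $y\in\mathbb R$, define
$$r(y)=\max\{r\le\bar r:\ r\,\nu_1((y-r,y+r))\le2\varepsilon\}>0,\qquad I_y=(y-r(y),y+r(y)).$$

Suppose $r(y)<r\le\bar r$. The left side of (17) for the pair $\theta_{y\pm2r}$ is at least $r\,\nu_1((y-r,y+r))>2\varepsilon$. No output is therefore correct for both parameters. For $t\in I_y$, one of the two correctness events has probability at most $1/2$ under $\theta_t$, and at least $1-\delta$ under its own parameter.

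The mean rewards under these two parameters differ by at most $3r$. The change-of-measure inequality [Kaufmann et al., 2016, Lemma 19; Bhat and Amballa, 2022, Appendix A] thus gives
$$\frac{(3r)^2}{2\sigma^2}\,\mathbb E_{\theta_t}\tau\ge\operatorname{kl}(\tfrac12,1-\delta)\ge\tfrac12\ln\tfrac1{4\delta}\ge0.45,$$
where $\operatorname{kl}$ is the binary relative entropy. Put $\beta=\sigma^2/10$ and let $r\downarrow r(y)$. We obtain $\mathbb E_{\theta_t}\tau+\beta/\bar r^2\ge\beta/r(y)^2$ on $I_y$, which also holds trivially when $r(y)=\bar r$. Hence
$$\int_{I_y}\big(\mathbb E_{\theta_t}\tau+\beta/\bar r^2\big)\,\mathrm dt\ge\frac{2\beta}{r(y)}\ge\frac{\beta\,\nu_1(I_y)}\varepsilon.$$

A compact subset of the line is covered by finitely many $I_y$, centered in it, with overlap at most two. Summing, and then integrating over parallel lines, gives for every compact $K\subset\mathbb R^f$,
$$\liminf_{\varepsilon\to0}\varepsilon\int_{K+[-\bar r,\bar r]v}\mathbb E_\mu\tau\,\mathrm d\mu\ge\frac{\sigma^2}{20}\,v^{\mathrm T}\nu(K)v.\tag{18}$$

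By inner regularity, $\int\max_{v\in\mathcal E}(v^{\mathrm T}Mv)\,\pi\,\mathrm d|\nu_s|$ is approximated by finite sums $\sum_i(\min_{K_i}\pi)\,v_i^{\mathrm T}\nu_s(K_i)v_i$, with disjoint compact sets $K_i$ and $v_i\in\mathcal E$. For small $\bar r$, the enlarged sets in (18) are disjoint. Since $\pi$ is continuous,
$$\underline N\ge\frac{\sigma^2}{20}\int\max_{v\in\mathcal E}(v^{\mathrm T}Mv)\,\pi\,\mathrm d|\nu_s|.$$

Alberti's theorem [1993] states that the singular part of the derivative of a function of locally bounded variation has rank one almost everywhere with respect to its variation. Applied to $\nabla h$, it shows that $M=zz^{\mathrm T}$ for some vector $z$, at $|\nu_s|$-almost every point. Elfving's theorem [1952] states that $\mathcal T(zz^{\mathrm T})=\max_{v\in\mathcal E}(v^{\mathrm T}z)^2$. The last integral therefore equals $J_s$. □
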